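\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Sharp Worst-case Event Counts for Two Adaptive Event-triggered Affine Formation Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the adaptive event-triggered affine formation protocols of Liu, Liu, Shu, and Lam, Zeno behavior is excluded by an estimate that still allows exponentially many events by time $T$. This paper determines how far that estimate can be improved. On every undirected network satisfying the standard stress assumptions, with $n_f$ followers and constant targets, the number of events is $O(T^{n_f+1})$ under state feedback and $O(T^{n_f+2})$ under output feedback. Both exponents are attained by explicit plants on a fan-shaped graph, with sufficiently large initial trigger gains, a threshold that decays faster than the motion, and zero formation error. Hence neither a positive minimum inter-event time nor a bounded average event rate can be guaranteed. The upper bounds follow from a counting theorem for Lipschitz networks with zero-order holds whose coupling matrix has nonzero principal minors. Finally, for every admissible network, plant, and tuning, a large affine displacement of size $R$ forces each displaced follower to fire at least on the order of $R^{3/4}$ times in unit time. If the compensation estimates start at their exact values, the exponent at $h$ hops from the leaders is within $2^{-h-1}$ of one.
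\end{abstract}

\begin{IEEEkeywords}
Adaptive event-triggered control, affine formation control, event count, lower bounds, Zeno behavior
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{ulti-agent} systems (MASs) that move in formation often need to change shape as well as position. Affine formation control achieves this with one set of weights, the stress matrix, which annihilates every affine image of a nominal configuration \cite{Lin,Zhao}. A few leaders select the image, and the followers find it by exchanging information with their neighbors.

Event-triggered control is meant to make this exchange cheap. Reference \cite{Liu} recently gave state-based and output-based protocols for general linear MASs. An agent broadcasts when its squared measurement error, weighted by adaptive gains, exceeds a squared local residual plus a floor $\mu e^{-\varpi t}$. The protocols converge for all $\mu,\varpi>0$, and their tuning needs no spectral information. Their guarantee on traffic \cite[Theorems 2 and 4]{Liu} is an inter-event time of order at least $e^{-\varpi t}$, which permits on the order of $e^{\varpi T}$ events by time $T$.

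Excluding Zeno behavior in this way is much weaker than ensuring a positive minimum inter-event time (MIET) \cite{Nowzari}. A positive MIET is known for centralized relative triggers \cite{Tabuada}, and for consensus with a floor whose decay rate is below the algebraic connectivity \cite{Seyboth}. References \cite{Donkers,Borgers} showed that purely relative triggers can accumulate events when the monitored signal crosses zero, and that a constant floor prevents this. Inter-event times of planar loops were described in \cite{Postoyan}. For adaptive networks, \cite[Remark 6]{Cheng} notes that an estimate based on the floor alone is conservative because it ignores the state-dependent term. We know of no earlier work that gives the exact order of the event count for a network trigger combining a residual with a decaying floor.

This paper obtains that order, in the worst case, for the protocols of \cite{Liu} under Assumptions \ref{a1}--\ref{a3} below. The contributions are as follows:
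\begin{enumerate}
\item[1)] For $q$ nodes with Lipschitz dynamics, bounded speeds, zero-order holds, and a coupling matrix with nonzero principal minors, a floor of amplitude $\sigma$ allows only $O(\ln^q(1/\sigma))$ events per unit time. The usual argument gives $O(1/\sigma)$. As a consequence, the exponential bound of \cite{Liu} improves to $O(T^{n_f+1})$ in the state-based case and $O(T^{n_f+2})$ in the output-based case.
\item[2)] Both exponents are attained on a fan-shaped graph, for suitable plants and initial states, sufficiently large initial trigger gains, and a floor that decays faster than the motion. Each event of one agent starts a geometric cascade of events at the next agent, and these cascades nest. The lower bounds hold for every schedule that maintains the triggering inequalities, even a centralized one.
\item[3)] For every network, plant, and tuning, a large affine displacement of size $R$ costs each displaced follower at least on the order of $R^{3/4}$ events. With exact initial compensation estimates, the exponent approaches one doubly exponentially fast in the hop distance from the leaders.
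\end{enumerate}

Section \ref{s:pre} describes the protocols and the counting problem. Section \ref{s:main} proves the bounds. Section \ref{s:ex} gives explicit examples, including one in which the polynomial bound fails on a directed graph. Section \ref{s:con} concludes.

\noindent{\bf Notations:} The Euclidean and spectral norms are written $\|\cdot\|$, the $\ell_1$ norm is $|\cdot|$, and $\|x\|_T^2=\int_0^T\|x(t)\|^2dt$. The Kronecker product is $\otimes$. We write $X\lesssim Y$, $Y\gtrsim X$, or $X=O(Y)$ when $X\le cY$ for a constant $c>0$. Constants may depend on the network, the plant, and the fixed design parameters, but never on $T$, $R$, or the schedule of events.

\section{Preliminaries}\label{s:pre}
\subsection{Graph Theory and Affine Formation}
Let $G=(V,E)$ be an undirected graph on $n$ nodes, split into $n_l$ leaders $V_l$ and $n_f\ge1$ followers $V_f$. Node $i$ has neighbor set $\mathcal N_i$ and nominal position $a_i\in\mathbb R^d$. A stress matrix is a symmetric $\Omega\in\mathbb R^{n\times n}$ that vanishes at distinct nonadjacent pairs and satisfies $\sum_j\Omega_{ij}=0$ and $\sum_j\Omega_{ij}a_j=0$ for all $i$. Its follower rows form the blocks $\Omega_{fl}$ and $\Omega_{ff}$.

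\begin{assumption}\label{a1}
The nominal positions of the leaders affinely span $\mathbb R^d$.
\end{assumption}
\begin{assumption}\label{a2}
$\Omega$ is positive semidefinite and has rank $n-d-1$.
\end{assumption}

The kernel of $\Omega$ then consists of the affine functions of the nominal positions. Only the zero function among them vanishes at all leaders, so $\Omega_{ff}$ is positive definite \cite{Zhao}.

\subsection{The Protocols}
Each agent obeys $\dot p_i=Ap_i+Bu_i$ and measures $Cp_i$, where $p_i\in\mathbb R^d$ and $B$ has full column rank. The target $p_i^*=\Upsilon a_i+\upsilon$ is constant. The output-based protocol of \cite{Liu} is
\begin{equation}\label{e:prot}
\left\{\begin{aligned}
&\dot z_i=Az_i+Bu_i+FC(z_i-p_i),&&i\in V,\\
&u_i=K\hat z_i+\hat y_i,&&i\in V,\\
&\dot y_i=-d_i\hat\theta_i,\quad \dot d_i=\|\hat\theta_i\|^2,&&i\in V_f.
\end{aligned}\right.
\end{equation}
A hat denotes the value at the agent's latest event. For a leader, $y_i$ is a constant compensation term $v_i$. The residuals are $\hat\theta_i=\sum_j\Omega_{ij}\hat y_j$ and $\hat\eta_i=\sum_j\Omega_{ij}\hat z_j$. The state-based protocol is obtained by setting $z_i\equiv p_i$.

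Let $\epsilon_{z_i}=\hat z_i-z_i$, $\epsilon_{y_i}=\hat y_i-y_i$, and $\sigma(t)=\sqrt\mu\,e^{-\varpi t/2}$. The triggering functions of leaders and followers are, respectively,
\begin{align}
f_i&=\varphi_i\|\epsilon_{z_i}\|^2-\|\hat z_i-p_i^*\|^2-\sigma^2,\label{e:fl}\\
f_i&=\varphi_i\|\epsilon_{z_i}\|^2+\phi_id_i\|\epsilon_{y_i}\|^2-\|\hat\eta_i\|^2-\|\hat\theta_i\|^2-\sigma^2,\label{e:ff}
\end{align}
with $\dot\varphi_i=\|\epsilon_{z_i}\|^2$, $\dot\phi_i=d_i\|\epsilon_{y_i}\|^2$, $\varphi_i(0),\phi_i(0)>0$, and $d_i(0)>1$. The leader's $\varphi_i$ is called $\gamma_i$ in \cite{Liu}. As in the simulations there, all agents use the same $\mu,\varpi>0$.

\begin{assumption}\label{a3}
The matrix $A_K=A+BK$ is Hurwitz, and so is $A+FC$ in the output-based case. Moreover, $A_Kp_i^*+Bv_i=0$ for $i\in V_l$.
\end{assumption}

This covers the gains $K=-B^TP$ and $F=-QC^T$ of \cite{Liu}, where $P,Q,R_1,R_2$ are positive definite and
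\begin{equation}\label{e:are}
\begin{aligned}
PA+A^TP-PBB^TP+R_1&=0,\\
QA^T+AQ-QC^TCQ+R_2&=0.
\end{aligned}
\end{equation}

Put $y_l^*=v_l$ and $y_f^*=-(\Omega_{ff}^{-1}\Omega_{fl}\otimes I)v_l$. The same linear combinations give $p_f^*$ from $p_l^*$, so $A_Kp_i^*+By_i^*=0$ for all $i$. \emph{From now on, $p_i$ and $z_i$ denote deviations from $p_i^*$, and $y_i$ denotes the deviation from $y_i^*$.} The residuals are unchanged, the leaders have $y_i=0$, and the middle term of (\ref{e:fl}) becomes $\|\hat z_i\|^2$. With $\delta_i=z_i-p_i$,
\begin{equation}\label{e:cl}
\begin{aligned}
\dot z_i&=Az_i+BK\hat z_i+B\hat y_i+FC\delta_i,\\
\dot\delta_i&=(A+FC)\delta_i.
\end{aligned}
\end{equation}

\subsection{Problem Statement}
All agents fire at $t=0$, and then $t^i_{k+1}=\inf\{t>t^i_k: f_i(t)>0\}$. One broadcast may cause others at the same instant. We therefore arrange the later events in a sequence of \emph{steps}, each a nonempty set of agents that fire together. Several steps may share an instant, and signal values at time $t$ are taken after the last of them. However ties are resolved, the rule has two properties:
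\begin{enumerate}
\item[(P1)] Agent $i$ fires in a step only if $f_i\ge0$ just before it.
\item[(P2)] $f_i(t)\le0$ for all $i$ and $t$.
\end{enumerate}
Let $N_i(T)$ be the number of events of agent $i$ in $[0,T]$, and let $N(T)=\sum_iN_i(T)$. The problem is to find the worst-case growth of $N$. The upper bounds use (P1) and (P2). The lower bounds hold for every locally finite schedule satisfying (P2).

\section{Main Results}\label{s:main}
\subsection{Polynomial Upper Bounds}
We first need a quantitative form of the boundedness proved in \cite{Liu}. Define $J_i=\|\epsilon_{z_i}\|_T^2+\|\epsilon_{y_i}\|_T^2$, $J=\sum_iJ_i$, and $\tilde z_i=z_i-e^{A_Kt}z_i(0)$. Fix any $\bar\mu>0$.

\begin{lemma}\label{l:energy}
Under Assumptions \ref{a1}--\ref{a3} and (P2),
\begin{align}
&J_i^2\lesssim1+\|\hat\eta_i\|_T^2+\|\hat\theta_i\|_T^2,\quad i\in V_f,\label{e:a}\\
&\max_id_i(T)+\|y(T)\|+\|\hat y\|_T^2\lesssim1+\|y(0)\|+J,\label{e:b}\\
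&\|\tilde z_i\|_T^2+\|\dot{\tilde z}_i\|_T^2\lesssim J_i+\|\hat y_i\|_T^2+\|\delta_i(0)\|^2,\label{e:c}\\
&J\lesssim X:=1+\|z(0)\|+\|y(0)\|+\|\delta(0)\|,\label{e:d}
\end{align}
with constants independent of $z(0),y(0),\delta(0)$ and of $\mu\le\bar\mu$. For fixed initial states, $z,y,\dot z,\dot y$ and all adaptive gains are bounded uniformly in $t$ and $\mu\le\bar\mu$. If (P1) also holds, events do not accumulate in finite time.
\end{lemma}
\begin{proof}
Take any $T$ before a possible accumulation of events. For a follower, (P2) reads
\[
\tfrac12\tfrac{d}{dt}(\varphi_i^2+\phi_i^2)\le\|\hat\eta_i\|^2+\|\hat\theta_i\|^2+\sigma^2 .
\]
Since $\varphi_i(T)+\phi_i(T)\ge J_i$, integration gives (\ref{e:a}). In the same way, $J_i^2\lesssim1+\|\hat z_i\|_T^2$ for a leader.

Let $W=y_f^T(\Omega_{ff}\otimes I)y_f$ and $\theta_i=\sum_j\Omega_{ij}y_j$. Then
\[
\dot W=-2\sum_{i\in V_f}d_i\theta_i^T\hat\theta_i\le\sum_{i\in V_f}\big(d_i\|\hat\theta_i-\theta_i\|^2-d_i\dot d_i\big).
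\]
With $\bar d=\max_id_i(T)$, this yields $W(T)+\bar d^2\lesssim1+\|y(0)\|^2+\bar dJ$. Invertibility of $\Omega_{ff}$ also gives $\|\hat y\|_T^2\lesssim\sum_{i\in V_f}\|\hat\theta_i\|_T^2\le n_f\bar d$. These two inequalities imply (\ref{e:b}).

Next, $\tilde z_i(0)=0$ and $\dot{\tilde z}_i=A_K\tilde z_i+BK\epsilon_{z_i}+B\hat y_i+FC\delta_i$, so (\ref{e:c}) follows from Assumption \ref{a3}. Combining the estimates gives $J^2\lesssim1+\|\hat z\|_T^2+\|\hat y\|_T^2\lesssim X^2+J$, which proves (\ref{e:d}).

Boundedness now follows from (\ref{e:b})--(\ref{e:d}), since $\varphi_i(T)\le\varphi_i(0)+J$, $\phi_i(T)\le\phi_i(0)+\bar dJ$, and $\|\tilde z_i(T)\|^2\le\|\tilde z_i\|_T^2+\|\dot{\tilde z}_i\|_T^2$. Under (P1), the pair $(z_i,y_i)$ must travel a distance $\gtrsim\sigma(t)$ between an event at time $t$ and the preceding one. Its speed is bounded, so events cannot accumulate.
\end{proof}

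The last step is the usual argument, which uses only the floor. The residual is harder to use, because it can vanish repeatedly. The key observation is that a group of moving agents cannot keep all of its residuals small while the other agents are silent.

We state this for a general network of $q$ nodes on a time interval $\mathcal I$ of length at most one. Node $i$ has an absolutely continuous state $x_i\in\mathbb R^D$ and a held value $\hat x_i$, which is arbitrary at first and is reset to $x_i$ when the node fires. The firings form a finite sequence of steps. The residuals are $r_i=\sum_jM_{ij}\hat x_j-g_i$, where $M\in\mathbb R^{q\times q}$ and $g_i\in\mathbb R^D$ are constant.

\begin{theorem}\label{t:count}
Suppose that every principal submatrix of $M$ is invertible and that, for constants $\kappa,\sigma_0>0$:
\begin{enumerate}
\item[(i)] node $i$ fires only if $\|r_i\|+\sigma_0\le\kappa\|\hat x_i-x_i\|$ just before the step;
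\item[(ii)] almost everywhere, $\|\dot x_i\|\le\kappa$ and
\[
\|\dot x_i-H_i(x_i,\hat x)-b_i(t)\|\le\kappa\|r_i\|,
\]
where $H_i$ is globally $\kappa$-Lipschitz and every coordinate of $b_i$ is monotone on $\mathcal I$.
\end{enumerate}
Then there are at most $c\ln^q(e+1/\sigma_0)$ steps, where $c$ depends only on $M$, $D$, and $\kappa$.
\end{theorem}
\begin{proof}
All constants in this proof depend only on $M,D,\kappa$. Put $L=\ln(e+1/\sigma_0)$.

\emph{Step 1: Reduction to rounds.} For a nonempty set $S$ of nodes, an $S$-block is a run of consecutive steps in which only nodes of $S$ fire. Divide it into rounds, ending each round at the first step by which every node of $S$ has fired in it. At most one incomplete round remains. We claim that there are $O(L)$ complete rounds.

Assume the claim. Let $U_k$ be the largest number of steps in an $S$-block where $S$ has at most $k$ nodes, and let $U_0=0$. A complete round without its last step omits some node of $S$, and so does the incomplete round. Hence $U_k\lesssim L(U_{k-1}+1)$, and $U_q\lesssim L^q$ as required.

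\emph{Step 2: Estimates for one round.} During an $S$-block, the held values outside $S$ are constant. Since $M_{SS}$ is invertible, there is a constant vector $x^\circ$ with
\[
r_S=(M_{SS}\otimes I)(\hat x_S-x^\circ).
\]
Put $\zeta=x_S-x^\circ$ and $\hat\zeta=\hat x_S-x^\circ$. Let $\beta(t)$ stack the vectors $H_i+b_i(t)$, $i\in S$, with $H_i$ evaluated at $x_S=\hat x_S=x^\circ$. By (ii),
\begin{equation}\label{e:beta}
|\dot\zeta-\beta|\lesssim|\zeta|+|\hat\zeta|
\end{equation}
almost everywhere during the block.

Let $\tau>0$ be a constant to be chosen below. The coordinates of $\beta$ are monotone. So $\mathcal I$ splits into at most $1+1/\tau+qD$ intervals of length at most $\tau$, on each of which $|\beta|=s^T\beta$ for a fixed vector $s$ of signs. It suffices to count the rounds that end in one such interval. Number them $0,\dots,m$, with end times $t_0\le\dots\le t_m$, and assume $m\ge2$. Define
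\[
\mathcal I_k=[t_{k-1},t_k],\quad \ell_k=\int_{\mathcal I_k}|\dot\zeta|\,dt,\quad\bar\ell_k=\ell_{k-1}+\ell_k .
\]

Fix $2\le k\le m$, and consider any held vector in force from the end of round $k-1$ to the end of round $k$. Each of its components in $S$ was sampled in $\mathcal I_{k-1}\cup\mathcal I_k$. Therefore
\begin{equation}\label{e:stale}
|\hat\zeta-\zeta(t)|\le\bar\ell_k\quad\text{for all }t\in\mathcal I_k .
\end{equation}
Every $i\in S$ fires in round $k$. Just before it does, (i) and (\ref{e:stale}) give $|r_i|+\sigma_0\lesssim\bar\ell_k$. By (\ref{e:stale}) again, the $i$-th block of $(M_{SS}\otimes I)\zeta(t)$ is $O(\bar\ell_k)$ throughout $\mathcal I_k$. Inverting $M_{SS}$ yields
\begin{equation}\label{e:near}
|\zeta(t)|+\sigma_0\le c_1\bar\ell_k\quad\text{for all }t\in\mathcal I_k .
\end{equation}
By (\ref{e:beta})--(\ref{e:near}), almost everywhere on $\mathcal I_k$,
\[
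|\dot\zeta|\le s^T\dot\zeta+2|\dot\zeta-\beta|\le s^T\dot\zeta+c_2\bar\ell_k .
\]
Neither $c_1$ nor $c_2$ depends on $\tau$. Choosing $\tau=1/(4c_2)$ and integrating gives
\begin{equation}\label{e:tele}
\ell_k\le s^T\big(\zeta(t_k)-\zeta(t_{k-1})\big)+\bar\ell_k/4 .
\end{equation}

\emph{Step 3: Counting the rounds.} For $1\le j<j'\le m$, let $\Sigma=\ell_j+\dots+\ell_{j'}$. Sum (\ref{e:tele}) over $j<k\le j'$, and bound $|\zeta(t_j)|$ and $|\zeta(t_{j'})|$ by (\ref{e:near}). This gives $\Sigma-\ell_j\le c_1(\bar\ell_{j+1}+\bar\ell_{j'})+\Sigma/2$. With $c_3=2c_1+2$, it follows that
\[
\Sigma\le c_3(\ell_j+\ell_{j+1}+\ell_{j'-1}+\ell_{j'}).
\]
Thus, if $\Sigma$ has at least four terms, deleting two from each end multiplies it by at most $1-1/c_3$.

Start from $\ell_1+\dots+\ell_m$, which is $O(1)$ by (ii), and delete $\lfloor(m-2)/4\rfloor$ times. At least two consecutive terms remain, and their sum is at least $\sigma_0/c_1$ by (\ref{e:near}). Hence $\sigma_0\lesssim(1-1/c_3)^{\lfloor(m-2)/4\rfloor}$, so $m\lesssim L$. This proves the claim.
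\end{proof}

\begin{remark}
Grouping updates into rounds is standard for asynchronous iterations \cite{Bertsekas}, and Step 3 is a discrete form of the hole-filling argument \cite{Widman}. The theorem concerns zero-order holds. It does not cover the model-based holds of \cite{Cheng}.
\end{remark}

\begin{remark}
The condition on $M$ is necessary for the conclusion to hold for all $\kappa$. Suppose $M_{SS}v=0$ with $\max_i|v_i|=1$, and extend $v$ by zero. On $[0,1]$, take $x_i=v_it$ and $\hat x_i(0)=g_i=0$, and let each node fire as soon as the inequality in (i) holds. Then $r_S=M_{SS}(\hat x_S-x_S)$. If $\kappa\ge1+\max_i\sum_j|M_{ij}|$, this forces $|\hat x_i-x_i|\le\sigma_0$ at all times, so at least $1/\sigma_0-1$ events occur.
\end{remark}

We now apply Theorem \ref{t:count} to the two protocols.

\begin{theorem}\label{t:upper}
Let Assumptions \ref{a1}--\ref{a3} hold, fix the initial states, and put $\Lambda=T+\ln(1+1/\mu)$. For all $T\ge1$ and $\mu\le\bar\mu$, every execution satisfying (P1) and (P2) obeys
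\[
N(T)\lesssim\begin{cases}T\Lambda^{n_f}&\text{in the state-based case},\\ T\Lambda^{n_f+1}&\text{in the output-based case},\end{cases}
\]
with a constant independent of $\mu$.
\end{theorem}
\begin{proof}
Each coordinate $g$ of $FC\dot\delta_i$ solves a fixed linear equation of order $d$ with constant coefficients. Suppose that $g$ has $d$ zeros in an interval of length $\tau\le1$. Rolle's theorem gives $\max|g^{(j)}|\le\tau\max|g^{(d)}|$ there for all $j<d$. The equation then gives $\max|g^{(d)}|\lesssim\tau\max|g^{(d)}|$, which forces $g\equiv0$ if $\tau$ is a small enough constant.

Hence $[0,T]$ splits into $O(T)$ intervals of length at most one on which all coordinates of all $FC\delta_i$ are monotone. Fix one of them and set $\sigma_0=\sigma(T)$, so that $\ln(e+1/\sigma_0)\lesssim\Lambda$. In both uses of Theorem \ref{t:count} below, (P1) and Lemma \ref{l:energy} provide a uniform $\kappa$.

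For a leader, apply Theorem \ref{t:count} to (\ref{e:cl}) with $q=1$, $M=1$, and residual $\hat z_i$. The leader fires $O(\Lambda)$ times in the interval. In the state-based case, this improves to $O(1)$ by the argument of \cite{Tabuada}. Indeed, $\dot\epsilon_{z_i}=A\epsilon_{z_i}-A_K\hat z_i$ gives $\|\epsilon_{z_i}(t)\|\lesssim(t-t^i_k)\|\hat z_i\|$ for $t-t_k^i\le1$, whereas an event requires $\|\epsilon_{z_i}\|\gtrsim\|\hat z_i\|+\sigma$.

Now consider a run of consecutive steps in the interval that involve no leader. Apply Theorem \ref{t:count} to the followers, with $M=\Omega_{ff}$ and
\begin{gather*}
x_i=(z_i,y_i),\qquad r_i=(\hat\eta_i,\hat\theta_i),\\
H_i=(Az_i+BK\hat z_i+B\hat y_i,0),\qquad b_i=(FC\delta_i,0).
\end{gather*}
The leaders' held values supply the constants $g_i$. The remainder in (ii) is $(0,-d_i\hat\theta_i)$, and the principal submatrices of $\Omega_{ff}$ are positive definite. So the run has $O(\Lambda^{n_f})$ steps.

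The number of maximal such runs is at most one plus the number of leader events. Each step contains at most $n$ events. Summing over the $O(T)$ intervals completes the proof.
\end{proof}

\subsection{Matching Lower Bounds}
The next lemma describes the nested cascades. Here $e_k=\hat x_k-x_k$, and a firing resets $e_k$ to zero.

\begin{lemma}\label{l:cascade}
Let $\varrho,\nu,\varepsilon>0$ and $1\le\Gamma<1/\varrho$, and put $\chi=4/(1-\varrho\Gamma)$. Consider nodes $0,\dots,q$, $q\ge1$, on $\mathcal I=[t_0,t_0+\ell]$. Suppose that node $0$ fires at $t_0$ and that, for all $t,t'\in\mathcal I$,
\begin{align*}
&\nu|t-t'|\le\|x_k(t)-x_k(t')\|\le\Gamma\nu|t-t'|,&&k\ge0,\\
&\|e_k(t)\|\le\varrho\|e_{k-1}(t)\|+\varepsilon,&&k\ge1.
\end{align*}
If $\chi^{2j}\varepsilon/\nu\le\ell$ for an integer $j\ge2$, then node $q$ fires at least $\binom jq$ times in $\mathcal I$. Moreover, node $1$ fires twice within a time $\chi^3\varepsilon/\nu$.
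\end{lemma}
\begin{proof}
Put $s_0=\varepsilon/\nu$. Suppose that node $k<q$ fires at $t'\in\mathcal I$. Its later held values are sampled at or after $t'$, so $\|e_k(t)\|\le\Gamma\nu(t-t')$ for $t\ge t'$ in $\mathcal I$.

Let $s\ge s_0$ and $t'+\chi s\in\mathcal I$. If node $k+1$ were silent on $(t'+s,t'+\chi s]$, then
\begin{align*}
(\chi-1)\nu s&\le\|e_{k+1}(t'+s)\|+\|e_{k+1}(t'+\chi s)\|\\
&\le\big(\varrho\Gamma(\chi+1)+2\big)\nu s .
\end{align*}
This means $4\le3+\varrho\Gamma$, which is false. So node $k+1$ fires in every such window. Taking $k=0$ and $s=s_0,\chi^2s_0$ proves the last assertion.

We prove the following by downward induction on $k$, for all $j\ge0$: if node $k$ fires at $t'\in\mathcal I$ and $t'+\chi^{2j}s_0\in\mathcal I$, then node $q$ fires at least $\binom j{q-k}$ times in $[t',t'+\chi^{2j}s_0)$. This is clear for $k=q$. For $k<q$ and $0\le i<j$, node $k+1$ fires at some $\tau_i\in(t'+\chi^{2i}s_0,t'+\chi^{2i+1}s_0]$. Since $\chi+1\le\chi^2$,
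\[
[\tau_i,\tau_i+\chi^{2i}s_0)\subset(t'+\chi^{2i}s_0,\ t'+\chi^{2i+2}s_0).
\]
These intervals are disjoint. By the induction hypothesis, they contain at least $\sum_{i<j}\binom i{q-k-1}=\binom j{q-k}$ events of node $q$. The case $k=0$ proves the lemma.
\end{proof}

To realize this chain in an affine formation, take $d+1$ leaders. Label one of them $0$, call the other $d$ \emph{anchors}, and label the followers $1,\dots,n_f$. The \emph{fan} consists of the path $0,1,\dots,n_f$ together with all edges incident to an anchor. Take any nominal configuration in general position, meaning that every $d+1$ points are affinely independent.

The fan has a stress satisfying Assumption \ref{a2}. To see this, let $\omega_k\in\mathbb R^n$ be a nonzero affine dependence supported on the clique formed by $k-1$, $k$, and the anchors. Its entry at $k$ is nonzero, so $\omega_1,\dots,\omega_{n_f}$ are linearly independent. Then $\sum_k\omega_k\omega_k^T$ is a positive semidefinite stress of rank $n_f=n-d-1$.

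Let $\alpha_i$ be the value at $a_i$ of the affine function that equals one at $a_0$ and zero at the anchors. General position gives $\alpha_k\ne0$ along the path. We use the initial states
\begin{equation}\label{e:ic}
p_i(0)=\alpha_ip^0,\quad z_i(0)=\alpha_iz^0,\quad y(0)=0,
\end{equation}
where $p^0,z^0\in\mathbb R^d$. The agents thus start in an affine image of the nominal configuration, with exact compensation estimates.

\begin{theorem}\label{t:lower}
Consider the fan in general position, with any stress and plant satisfying Assumptions \ref{a1}--\ref{a3}. Suppose that
\begin{equation}\label{e:gain}
\varphi_0(0)>4,\qquad\varphi_k(0)>4\Omega_{kk}^2,\quad1\le k\le n_f .
\end{equation}
In each case below there are $p^0,z^0$, independent of $\mu$, such that every schedule satisfying (P2) and starting from (\ref{e:ic}) obeys the stated bound.
\begin{enumerate}
\item[1)] As $\mu\to0$, $N(1)\gtrsim\ln^{n_f}(1/\mu)$ in the state-based case. If $FC\ne0$, then $N(1)\gtrsim\ln^{n_f+1}(1/\mu)$ in the output-based case.
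\item[2)] In the state-based case, suppose that $Aw=-\lambda w$ and $Kw=0$, where $w\ne0$ and $0<2\lambda<\varpi$. Then, for fixed $\mu$ and all large $T$,
\[
N(T)\gtrsim T^{n_f+1},
\]
and follower $1$ has an inter-event time $O(e^{-(\varpi/2-\lambda)T})$ in $[0,T]$.
\item[3)] In the output-based case, suppose that $\dot p=Ap$, $\dot z=Az+FC(z-p)$ has a solution with $z(t)=e^{-\lambda t}\sin(\lambda t)w$, where $Kw=0$, $w\ne0$, and $0<2\lambda<\varpi$. Then, for fixed $\mu$ and all large $T$,
\[
N(T)\gtrsim T^{n_f+2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Under (\ref{e:ic}), $y$ stays zero and the anchors stay at their targets. Along the path, put $x_k=z_k/\alpha_k$, $e_k=\epsilon_{z_k}/\alpha_k$, and $\Delta=\max_{j,k}\|x_j-x_k\|$.

\emph{The chain inequality.} The matrix $[\alpha_j\Omega_{jk}\alpha_k]_{j,k=0}^{n_f}$ is symmetric and tridiagonal. Its rows sum to zero, because $\Omega\alpha=0$ and $\alpha$ vanishes at the anchors. It is therefore a weighted path Laplacian. Testing positive semidefiniteness on vectors $(0,\dots,0,1,\dots,1)$ shows that its weights are nonnegative. Consequently, for each follower,
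\[
\hat\eta_k/\alpha_k=\Omega_{kk}\big(\hat x_k-\pi_k\hat x_{k-1}-(1-\pi_k)\hat x_{k+1}\big),
\]
where $\pi_k\in[0,1]$ and $\pi_{n_f}=1$.

Let $\rho$ be the largest of $1/\sqrt{\varphi_0(0)}$ and the numbers $\Omega_{kk}/\sqrt{\varphi_k(0)}$, $k\ge1$. By (\ref{e:gain}), $\varrho=\rho/(1-\rho)<1$. Set $e_{n_f+1}=0$. The gains are nondecreasing, so (P2) gives
\[
\|e_k\|\le\rho\big(\|e_k\|+\max\{\|e_{k-1}\|,\|e_{k+1}\|\}+\Delta\big)+\sigma/|\alpha_k| .
\]
Hence $\bar e_k=\max_{j\ge k}\|e_j\|$ satisfies $\bar e_k\le\varrho\max\{\|e_{k-1}\|,\bar e_k\}+O(\Delta+\sigma)$. Whichever term attains the maximum,
\begin{equation}\label{e:chain}
\|e_k\|\le\varrho\|e_{k-1}\|+c_0(\Delta+\sigma)
\end{equation}
for $1\le k\le n_f$, with $c_0$ independent of $\mu$.

Introduce a virtual node $-1$ with state $x_0$ and held value zero, and regard it as firing whenever $x_0=0$. For leader $0$, (P2) gives $\|e_0\|\le\rho(\|e_0\|+\|x_0\|+\sigma)$. Since $e_{-1}=-x_0$, inequality (\ref{e:chain}) also holds for $k=0$ once $c_0\ge1$. Fix $\Gamma\in(1,1/\varrho)$.

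\emph{Part 1.} Take $z^0=p^0\ne0$ in the state-based case. Take $z^0=0$ and $FCp^0\ne0$ in the output-based case. In both cases $\bar v=A_Kz^0+FC(z^0-p^0)$ is nonzero.

Held values are past states. So (\ref{e:cl}) and Gronwall's inequality show that $x_k$ and $\hat x_k$ equal $z^0+O(t)$ on $[0,1]$, uniformly over schedules. It follows that $\dot x_k=\bar v+O(t)$ and $\Delta=O(t^2)$.

For small $\mu$, Lemma \ref{l:cascade} therefore applies on $[0,\mu^{1/4}]$, with $\nu=\|\bar v\|/\sqrt\Gamma$, with $\varepsilon$ a constant multiple of $\sqrt\mu$, and with $j\gtrsim\ln(1/\mu)$. In the state-based case, use the chain $0,\dots,n_f$, which has $n_f$ links. In the output-based case, node $-1$ fires at time zero, and the chain $-1,\dots,n_f$ has $n_f+1$ links.

\emph{Part 2.} Take $p^0=z^0=w$. By induction over the events, all held values are multiples of $w$ and all inputs $K\hat z_k$ vanish. Thus $x_k(t)=e^{-\lambda t}w$ for every $k$, and $\Delta=0$.

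Choose $T_0$ with $1-e^{-\lambda T_0}>\varrho(1+e^{-\lambda T_0})$. If leader $0$ is silent on $(t,t+T_0]$, then (\ref{e:chain}) with $k=0$ at the two endpoints gives
\[
1-e^{-\lambda T_0}\le\varrho(1+e^{-\lambda T_0})+2c_0e^{\lambda t}\sigma(t)/\|w\| .
\]
This fails for large $t$, since $\varpi>2\lambda$. So for every large integer $m$, the leader fires at some $t_m\in(2mT_0,(2m+1)T_0]$.

Fix $0<\ell<T_0$ with $e^{\lambda\ell}\le\Gamma$. On the disjoint intervals $[t_m,t_m+\ell]$, apply Lemma \ref{l:cascade} with $\nu=\lambda\|w\|e^{-\lambda(t_m+\ell)}$ and $\varepsilon=c_0\sigma(t_m)$. Then
\begin{equation}\label{e:ratio}
\varepsilon/\nu\lesssim e^{-(\varpi/2-\lambda)t_m},
\end{equation}
so we may take $j\gtrsim m$. The $m$-th interval contains $\gtrsim m^{n_f}$ events, and summation gives $N(T)\gtrsim T^{n_f+1}$. The bound on the inter-event time follows from (\ref{e:ratio}) and Lemma \ref{l:cascade} on the last interval contained in $[0,T]$.

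\emph{Part 3.} Let $(p^0,z^0)$ be the initial value of the given solution. As in Part 2, the inputs vanish, $\Delta=0$, and $x_k=\psi(t)w$ with $\psi(t)=e^{-\lambda t}\sin\lambda t$. Node $-1$ fires at $t_m=m\pi/\lambda$, and $\psi(t_m+s)=(-1)^me^{-\lambda t_m}\psi(s)$.

Fix $0<\ell<\pi/\lambda$ so that $\dot\psi$ is positive and varies by a factor at most $\Gamma$ on $[0,\ell]$. Apply Lemma \ref{l:cascade} to the chain $-1,\dots,n_f$ on $[t_m,t_m+\ell]$, with $\nu=e^{-\lambda t_m}\|w\|\min_{[0,\ell]}\dot\psi$ and $\varepsilon=c_0\sigma(t_m)$. Then (\ref{e:ratio}) holds again, so this interval contains $\gtrsim m^{n_f+1}$ events for large $m$. Summation completes the proof.
\end{proof}

Section \ref{s:ex} gives plants with gains of the form (\ref{e:are}) that satisfy Parts 2 and 3 for any prescribed $\varpi$. Thus neither the exponents of $T$ nor those of $\ln(1/\mu)$ in Theorem \ref{t:upper} can be lowered. Condition (\ref{e:gain}) is mild: the values in the first simulation of \cite{Liu}, gains of $6$ and diagonal stresses at most $0.59$, satisfy it.

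\begin{remark}
Superlinear growth is not special to the fan. Take any network satisfying Assumptions \ref{a1}--\ref{a2} with $d+1$ leaders, and a plant as in Part 2. Choose leader $0$ so that its barycentric coordinate $\alpha$ is nonzero at follower $1$, and start from (\ref{e:ic}) with $p^0=z^0=w$. Then $z_i=\alpha_ie^{-\lambda t}w$, and (P2) gives
\[
\min_{i\in V_f}\sqrt{\varphi_i(0)}\,\|\epsilon_{z_f}\|\le\|\Omega\|(\|\epsilon_{z_f}\|+\|e_0\|)+\sqrt{n_f}\,\sigma .
\]
For sufficiently large initial gains, (\ref{e:chain}) therefore holds for $k=0,1$ with $\Delta=0$. The proof of Part 2 yields $N(T)\gtrsim T^2$.
\end{remark}

\subsection{Large Affine Displacements}
Parts 2 and 3 of Theorem \ref{t:lower} need special plants and a fast floor. The next bound needs neither, and it holds on every graph. It arises from the adaptation law itself. Let $\bar a_i=\bar\Upsilon a_i+\bar\upsilon$ be any fixed affine image of the nominal configuration.

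\begin{theorem}\label{t:large}
Let Assumptions \ref{a1}--\ref{a3} and (P2) hold. Fix all design parameters and initial adaptive gains, and let $R\to\infty$.
\begin{enumerate}
\item[1)] Suppose that $z_i(0)=R\bar a_i+O(\sqrt R)$, $\delta_i(0)=O(\sqrt R)$, and $y_i(0)=O(R)$ for all $i$. Then every follower with $\bar a_i\ne0$ has $N_i(1)\gtrsim R^{3/4}$.
\item[2)] Suppose that $z_i(0)=R\bar a_i+O(1)$, $\delta_i(0)=O(1)$, and $y_i(0)=0$ for all $i$. Then every agent with $\bar a_i\ne0$ at graph distance $h$ from $V_l$ has
\[
N_i(1)\gtrsim R^{1-2^{-h-1}}.
\]
If (P1) also holds, then $N_i(1)\lesssim R^{1+2^{-h-1}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $T=1$. In both parts, Lemma \ref{l:energy} gives
\begin{equation}\label{e:R}
J+\|\hat y\|_T^2+\|\tilde z\|_T^2+\|\dot{\tilde z}\|_T^2\lesssim R .
\end{equation}
Since $\sum_j\Omega_{ij}\bar a_j=0$, the residual does not see the displacement:
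\begin{equation}\label{e:blind}
\hat\eta_i=\sum_j\Omega_{ij}\big[e^{A_Kt}(z_j(0)-R\bar a_j)+\tilde z_j+\epsilon_{z_j}\big].
\end{equation}
In Part 1, (\ref{e:a}), (\ref{e:R}), and (\ref{e:blind}) give $J_i\lesssim R^{1/2}$ for every follower.

In Part 2, $y\equiv0$. Then (\ref{e:a}), (\ref{e:c}), and (\ref{e:blind}) give $J_i^2\lesssim1+J_i+\sum_{j\in\mathcal N_i}J_j$ for every follower. Let $\bar J_h$ be one plus the largest $J_i$ among agents at distance at least $h$ from $V_l$. We obtain $\bar J_0\lesssim R$ and $\bar J_h^2\lesssim\bar J_{h-1}$, so $\bar J_h\lesssim R^{2^{-h}}$.

Both lower bounds will follow from $N_i(1)\gtrsim R/\sqrt{J_i}$. By (\ref{e:R}), $\|\dot z_i\|_T\lesssim R$ and
\[
z_i(1)-z_i(0)=R(e^{A_K}-I)\bar a_i+O(\sqrt R).
\]
The norm $Z$ of this vector satisfies $Z\gtrsim R$, because $A_K$ is Hurwitz and $\bar a_i\ne0$. Let $\zeta(t)$ be the component of $z_i(t)$ in its direction. Let $\mathcal Q$ be the set of values of $\zeta$ at the $N_i(1)$ events.

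The points within distance $s$ of $\mathcal Q$ have measure at most $2sN_i(1)$. Therefore
\begin{align*}
\frac{Z^2}{4N_i(1)}&=\int_0^\infty\max\{Z-2sN_i(1),0\}\,ds\\
&\le\int_{\zeta(0)}^{\zeta(1)}\mathrm{dist}(x,\mathcal Q)\,dx\\
&=\int_0^1\mathrm{dist}(\zeta,\mathcal Q)\,\dot\zeta\,dt\le\sqrt{J_i}\,\|\dot z_i\|_T ,
\end{align*}
where the last step uses $\mathrm{dist}(\zeta,\mathcal Q)\le\|\epsilon_{z_i}\|$. This proves the lower bounds.

For the upper bound in Part 2, (P1) requires $z_i$ to travel at least $\sigma(1)/\sqrt{\varphi_i(1)}$ between consecutive events. Here $\varphi_i(1)=\varphi_i(0)+J_i\lesssim R^{2^{-h}}$, and the path of $z_i$ has length $O(R)$. The bound follows.
\end{proof}

\begin{remark}
Part 1 covers an ordinary maneuver, in which the formation rests at one affine target and the leaders receive another at distance of order $R$. For comparison, freeze the gains $d_i$ and sample periodically. For a sufficiently short period, which depends on the network, the closed loop is linear and exponentially stable. It reduces an error of size $R$ to size one with $O(\ln R)$ events.
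\end{remark}

\section{Analytical Examples}\label{s:ex}
The following examples are solved in closed form. Given $\varpi>0$, fix any $\lambda\in(0,\varpi/2)$.

\textbf{Case 1}: For the state-based protocol, consider a point mass with drag,
\[
A=\lambda\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad B=\lambda\begin{bmatrix}0\\1\end{bmatrix}.
\]
With $R_1=I$, the first equation of (\ref{e:are}) gives
\[
P=\frac1\lambda\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad K=-\begin{bmatrix}1&1\end{bmatrix}.
\]
The vector $w=[1,-1]^T$ satisfies $Aw=-\lambda w$ and $Kw=0$. Every affine target with zero velocity coordinates satisfies Assumption \ref{a3}, with $v_i=-Kp_i^*$. Two copies of the model give planar vehicles with $d=4$.

On the fan with gains (\ref{e:gain}), Theorems \ref{t:upper} and \ref{t:lower} give $N(T)=\Theta(T^{n_f+1})$. The vehicles simply coast to their targets, and the formation error $\sum_j\Omega_{ij}p_j$ is zero throughout. Even so, reaching tracking accuracy $\varepsilon$ takes $\Theta(\ln^{n_f+1}(1/\varepsilon))$ events, against $O(\ln(1/\varepsilon))$ for periodic sampling.

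\textbf{Case 2}: For the output-based protocol, take the controllable and observable plant with $A=\lambda A_0$ and
\[
A_0=\begin{bmatrix}-1&1&0\\0&-1&1\\0&-1&-1\end{bmatrix},\ B=\begin{bmatrix}0\\0\\\lambda\end{bmatrix},\ C^T=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
The matrix $S_0=-A_0-A_0^T$ is positive definite. With $R_1=S_0+BB^T/\lambda^2$ and $R_2=\lambda^2(S_0+C^TC)$, equations (\ref{e:are}) are solved by $P=I/\lambda$ and $Q=\lambda I$. Thus $K=-[0,0,1]$ and $F=-\lambda C^T$. Every affine target in the span of $[1,1,1]^T$ admits compensation terms.

Writing $s=\lambda t$, differentiation shows that
\[
p=e^{-s}\begin{bmatrix}\cos s+\sin s\\\cos s-\sin s\\-\cos s-\sin s\end{bmatrix},\qquad z=e^{-s}\begin{bmatrix}\sin s\\0\\0\end{bmatrix}
\]
is the solution required in Part 3 of Theorem \ref{t:lower}. On the fan with gains (\ref{e:gain}), $N(T)=\Theta(T^{n_f+2})$. The observer therefore costs exactly one more power of $T$ in the worst case.

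\textbf{Case 3}: Reference \cite{Liu} proposes directed topologies as future work. Take $d+1$ leaders and three followers, whose barycentric coordinates form the rows of a matrix $\Pi$. Use the nonsymmetric weights
\[
\Omega_{ff}=\begin{bmatrix}1&1&0\\1&1&1\\0&-1&1\end{bmatrix},\qquad\Omega_{fl}=-\Omega_{ff}\Pi .
\]
These rows annihilate all affine images of the nominal configuration. The characteristic polynomial of $\Omega_{ff}$ is $(s-1)^3$, so $-\Omega_{ff}$ is Hurwitz. However, its leading $2\times2$ minor vanishes.

Use the plant of Case 1 with $\varphi_i(0)>4$ and $y(0)=0$. Let $z_1(0)=w$ and $z_2(0)=-w$, with all other agents at their targets. Then $z_1=-z_2=e^{-\lambda t}w$ and $\hat\eta_1=\hat\eta_2=\epsilon_{z_1}+\epsilon_{z_2}$, so (P2) forces $\|\epsilon_{z_1}\|\lesssim\sigma(t)$. Follower $1$ moves a distance $\gtrsim e^{-\lambda T}$ during $[T-1,T]$. Hence
\[
N(T)\gtrsim e^{(\varpi/2-\lambda)T}.
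\]
The formation converges, but Theorem \ref{t:upper} does not extend to this directed network.

\section{Conclusions}\label{s:con}
Under the standard assumptions on undirected stress networks, the Zeno estimates of \cite{Liu} improve to polynomial event counts. The worst-case degrees are exactly $n_f+1$ with state feedback and $n_f+2$ with output feedback. For every fixed tuning, large affine maneuvers also cost polynomially many events in their size, where periodic sampling needs logarithmically many.

The examples attaining the degrees in $T$ use special initial states, a motion that the feedback gain does not see, and a floor that decays faster than that motion. We have not determined the growth in $T$ for generic initial states, for fully actuated plants, or for slowly decaying floors. The exact degree for a prescribed graph other than the fan also remains open.

\end{document}
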